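# EXACT RATE OF CONVERGENCE OF DISCRETE SIMULTANEOUS PERTURBATION STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

# Abstract

Discrete simultaneous perturbation stochastic approximation (DSPSA) minimizes a loss function on $\mathbb Z^p$ using two noisy measurements per iteration. Wang (2013) proved that, with gains $a_k$ of order $k^{-\alpha}$, its mean squared error is $O(a_k)$. We find the true rate. Under pointwise forms of Wang's conditions, and for every nondegenerate i.i.d. noise $\xi$ with finite variance, the mean squared error has exact order
$$a_k^2\,E\left[\xi^2\min(|\xi|,1/a_k)\right].$$
When $\alpha=1$, this requires a condition on the gain coefficient. The error is therefore always $o(a_k)$, and it has order $a_k^2$ if and only if the noise has a finite third moment.

We also identify the leading term. If the third moment is finite and the noise has a positive continuous density, the leading term is given by the stationary law of a random walk. If the third moment is infinite and the mean search direction is monotone, it is given by an integral along the mean flow, with no regularity assumption on the noise tail. The conditions on the loss hold for every positive definite quadratic with an integer minimizer.

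# Chapter 1. Introduction

This chapter describes the question (Section 1.1), reviews earlier results (Section 1.2), and states what is proved here (Section 1.3).

## 1.1 Motivation

Many simulation optimization problems have integer decision variables, such as buffer sizes or admission thresholds. DSPSA (Wang and Spall, 2011; Wang, 2013) treats these problems by running a stochastic approximation recursion in $\mathbb R^p$ and measuring the loss at lattice points near the current iterate. Like SPSA (Spall, 1992), it needs two measurements per iteration in any dimension.

Wang's error bound has the form that is correct for a smooth loss. However, the mean search direction of DSPSA is constant on each unit hypercube, and the optimum is a vertex. The pull toward the optimum therefore does not fade as the iterate approaches it. This changes both the rate and its dependence on the noise.

## 1.2 Rates of Convergence in Discrete Stochastic Optimization

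### 1.2.1 Problem Statement

Let $L:\mathbb Z^p\to\mathbb R$ have a unique minimizer $\theta^*$, and suppose that only measurements $y=L+\varepsilon$ are available. DSPSA generates points $\hat\theta_k\in\mathbb R^p$ and reports the nearest lattice point $[\hat\theta_k]$. We study the two criteria used by Wang (2013), namely $E\|\hat\theta_k-\theta^*\|^2$ and $P([\hat\theta_k]\ne\theta^*)$.

### 1.2.2 Previous Work

Wang (2013, Theorem 3.1 and Corollary 3.2) shows that both criteria are $O(k^{-\alpha})$ for $1/2<\alpha\le1$, with a condition on the gain coefficient when $\alpha=1$. Wang, Wang, Spall and Zhu (2025) extend the method to mixed discrete and continuous variables.

It is known that a kink at the optimum speeds up stochastic approximation. Lim (2011) obtains the rate $1/k$ in the mean for convex functions with such a kink, and Lim (2012) treats discrete problems by piecewise linear interpolation.

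The closest result is due to Law, Walton and Yang (2022), who build on Hajek (1982). They assume a non-vanishing drift, a bounded domain and sub-exponential noise. They show that the error exceeds $x$ with probability at most $Ce^{-cx/a_k}$, which implies an $O(a_k^2)$ mean squared error in their setting. They also suggest, without proof, that the error divided by $a_k$ converges in distribution. Non-normal limits for the scalar Robbins–Monro process go back at least to Kersting (1978).

We use two further ideas from earlier work. The first is that a process with constant negative drift loses one moment. Kiefer and Wolfowitz (1956) show this for queues. Pemantle and Rosenthal (1999) show for adapted sequences that bounded conditional $q$th moments control all moments of order less than $q-1$, but not the moment of order $q-1$.

The second idea is that a large deviation under heavy tails is caused by one large observation. It underlies the inequalities of Fuk and Nagaev (1971). Li, Lei, Wei and Wu (2026) use it to find exact tails for smooth stochastic gradient descent with constant gain and regularly varying noise.

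## 1.3 Summary of Main Results

The main result is Theorem 3.2. For every $s\ge1$ it gives
$$E\|\hat\theta_k-\theta^*\|^s\asymp a_k^s\,E\left[|\xi|^s\min(|\xi|,1/a_k)\right],$$
where $\asymp$ means that the ratio stays between two positive constants for large $k$. Table 1.1 lists some consequences.

**Table 1.1** Exact orders when $\alpha<1$ and $P(|\xi|>y)\asymp y^{-q}$. Wang's bound is $O(k^{-\alpha})$ for every entry.

| Tail index | $E\Vert\hat\theta_k-\theta^*\Vert^2$ | $P([\hat\theta_k]\ne\theta^*)$ |
|---|---|---|
| $2<q<3$ | $k^{-\alpha(q-1)}$ | $k^{-\alpha(q-1)}$ |
| $q=3$ | $k^{-2\alpha}\log k$ | $k^{-2\alpha}$ |
| $q>3$ | $k^{-2\alpha}$ | $k^{-\alpha(q-1)}$ |

For the mean squared error, we go beyond Law, Walton and Yang (2022) in three ways:

1. The rate $a_k^2$ is obtained without projection and under a third moment, which is shown to be necessary.
2. Matching upper and lower bounds are obtained for every noise law with finite variance.
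3. Theorems 4.1 and 4.2 identify the leading term. Theorem 4.1 also proves, for DSPSA, the convergence in distribution that those authors anticipated.

Wang's growth and drift conditions are averages along the generated sequence, whereas ours are pointwise conditions on the loss. Section 3.3 shows that some such change is necessary.

Chapter 2 gives the algorithm and the conditions. Chapter 3 finds the order of the error, Chapter 4 finds its leading term, and Chapter 5 concludes.

# Chapter 2. The DSPSA Algorithm

This chapter recalls the algorithm, lists the conditions, and derives the basic estimates used later.

## 2.1 Algorithm Description

Start from a fixed, or bounded random, point $\hat\theta_0$. Iteration $k$ has three steps.

Step 1: Draw a perturbation $\Delta_k$, and compute the hypercube midpoint $\pi(\hat\theta_k)=\lfloor\hat\theta_k\rfloor+\mathbf 1_p/2$.

Step 2: Measure the loss at $[\pi(\hat\theta_k)\pm\Delta_k/2]$, obtaining $y_k^\pm$ with errors $\varepsilon_k^\pm$.

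Step 3: Set $\hat\theta_{k+1}=\hat\theta_k-a_k(y_k^+-y_k^-)\Delta_k^{-1}$, where the inverse is taken componentwise.

Write $X_k=\hat\theta_k-\theta^*$, $\xi_k=\varepsilon_k^+-\varepsilon_k^-$, and $D(m,\Delta)=L([m+\Delta/2])-L([m-\Delta/2])$. Then
$$X_{k+1}=X_k-a_kG_k,\qquad G_k=\big(D(\pi(\hat\theta_k),\Delta_k)+\xi_k\big)\Delta_k^{-1}.\tag{2.1}$$

Let $\bar g(m)=E[D(m,\Delta)\Delta^{-1}]$ and $g(x)=\bar g(\pi(\theta^*+x))$. Let $\mathcal M_\theta$ be the set of midpoints of the closed unit hypercubes containing $\theta$. Let $\mathcal F_k$ be generated by $\hat\theta_0$ and $(\Delta_j,\xi_j)_{j<k}$. We write $\wedge$ and $\vee$ for minimum and maximum.

## 2.2 Conditions and Basic Estimates

We use the following conditions.

(i) $a_k=a/(1+A+k)^\alpha$ with $a>0$, $A\ge0$ and $0<\alpha\le1$. We put $\gamma=1/a$ if $\alpha=1$, and $\gamma=0$ otherwise.

(ii) $\Delta_k$ is independent of $\mathcal F_k$ and distributed as $\Delta$. The components of $\Delta$ are independent and symmetric, and take finitely many values, all nonzero.

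(iii) $E(\xi_k\mid\mathcal F_k,\Delta_k)=0$. There is a random variable $Y\ge1$ with $EY^2<\infty$ such that $Y_k=1+|\xi_k|$ satisfies $P(Y_k>y\mid\mathcal F_k)\le P(Y>y)$ for all $k$ and $y$.

(iv) There is a constant $B$ with $|D(m,\Delta)|\le B(1+\|m-\theta^*\|)$ for every midpoint $m$.

(v) There are $\mu>0$ and an inner product $\langle x,y\rangle=x^TQy$, with norm $|\cdot|$, such that
$$\langle\bar g(m),z-\theta^*\rangle\ge\mu|z-\theta^*|^2\qquad\text{for all }z\in\mathbb Z^p,\ m\in\mathcal M_z.$$

Condition (v) is unaffected by scaling $Q$. We scale it so that $|z|\ge1$ for all nonzero $z\in\mathbb Z^p$.

Condition (iii) allows the noise to depend on the state. The lower bounds and Chapter 4 use the following special case, in which we take $Y=1+|\xi|$.

(iii′) $\xi_k$ is independent of $(\mathcal F_k,\Delta_k)$ and distributed as $\xi$, where $E\xi=0$ and $0<\sigma^2=E\xi^2<\infty$.

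Section 4.2 also uses monotonicity.

(vi) $\langle\bar g(m)-\bar g(m'),\theta-\theta'\rangle\ge0$ whenever $m\in\mathcal M_\theta$ and $m'\in\mathcal M_{\theta'}$.

The positive constants $c$ and $C$ may depend on the problem data and on fixed exponents, and may change from line to line. A constant $C_T$ may also depend on a time horizon $T$.

The first lemma shows that on a lattice, condition (v) already forces a drift that does not vanish at the optimum.

**Lemma 2.1.** Assume (ii)–(v). For all $x\in\mathbb R^p$ and $m\in\mathcal M_{\theta^*+x}$,
$$\langle\bar g(m),x\rangle\ge\mu|x|(1\vee|x|).\tag{2.2}$$
Moreover, for some constant $C_0$,
$$E(G_k\mid\mathcal F_k)=g(X_k),\qquad |G_k|\le C_0(|X_k|+Y_k).\tag{2.3}$$

*Proof.* Write $x=EZ$, where $\theta^*+Z$ is a random vertex of the hypercube with midpoint $m$. By linearity and (v), $\langle\bar g(m),x\rangle\ge\mu E|Z|^2$. Jensen's inequality gives $E|Z|^2\ge|x|^2$. Since $Z$ is a lattice point, we also have $E|Z|^2\ge E|Z|\ge|x|$. This proves (2.2). The relations (2.3) follow from (2.1) and (ii)–(iv). Q.E.D.

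When the final iteration $k$ is understood, we write
$$\tau_j=\sum_{i=j+1}^{k-1}a_i\qquad(-1\le j<k).$$
Thus $\tau_{k-1}=0$ and $\tau_{j-1}=\tau_j+a_j$. Sums over $j$ run over $0\le j<k$.

**Lemma 2.2.** Assume (i), and fix $\gamma'>\gamma$ and $\eta>0$. For all $0\le j<k$ and $T\ge0$,
$$a_j\le Ca_ke^{\gamma'\tau_j},\qquad \sum_{j:\,\tau_j\ge T}a_je^{-\eta\tau_j}\le Ce^{-\eta T}.\tag{2.4}$$
For fixed $T$, uniformly over $j$ with $\tau_j\le T$,
$$a_j=(1+o(1))\,a_ke^{\gamma\tau_j}\quad\text{as }k\to\infty.\tag{2.5}$$

*Proof.* We have $a_i^{-1}\log(a_i/a_{i+1})\to\gamma$. Summing $\log(a_i/a_{i+1})$ over $j\le i<k$ gives the first bound. It also gives (2.5), because the smallest $j$ with $\tau_j\le T$ tends to infinity. For the second bound, sum the inequalities $a_je^{-\eta\tau_j}\le e^{\eta a_0}\int_{\tau_j}^{\tau_{j-1}}e^{-\eta t}dt$. Q.E.D.

**Proposition 2.1.** Let the components of $\Delta$ be Bernoulli $\pm1$. Then (iv)–(vi) hold in each of the following cases.

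(a) $L(\theta)=(\theta-\theta^*)^TH(\theta-\theta^*)$ with $H$ symmetric positive definite. Here one may take $\mu=\lambda_{\min}(H)$.

(b) $L(\theta)=\sum_iL_i(\theta_i)$ has a unique minimizer, and the second differences of each $L_i$ lie between two positive constants.

*Remark:* Wang (2013, Proposition 2.3) works with $Q=I$ and requires $H$ to be diagonally dominant. Allowing a general $Q$ removes this requirement.

*Proof.* Take $\theta^*=0$. If $z\in\mathbb Z^p$ and $m\in\mathcal M_z$, then $2m_iz_i\ge2z_i^2-|z_i|\ge z_i^2$. If $m\in\mathcal M_\theta$ and $m'\in\mathcal M_{\theta'}$, then $m_i>m_i'$ implies $\theta_i\ge\theta_i'$. Condition (iv) is immediate in both cases.

In case (a), $\bar g(m)=2Hm$. With $Q=H^{-1}$,
$$\langle\bar g(m),z\rangle=2m^Tz\ge\|z\|^2\ge\lambda_{\min}(H)\,z^TH^{-1}z.$$
The expression in (vi) equals $2(m-m')^T(\theta-\theta')$, which is nonnegative.

In case (b), $\bar g_i(m)=L_i(m_i+\frac12)-L_i(m_i-\frac12)$. This is increasing in $m_i$, and $\bar g_i(m)/m_i$ lies between two positive constants. Hence (v) and (vi) hold with $Q=I$. Q.E.D.

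# Chapter 3. Rate of Convergence

We first prove a tail bound that holds at every iteration. We then deduce the order of the moments and prove a matching lower bound. The last section concerns the averaged form of condition (v).

## 3.1 Upper Bound for Finite Sample Performance

Fix $\nu\in(0,\mu)$ and put $\lambda_j=e^{-\nu\tau_j}$. Let $U_t(x)$ be the solution of $\dot u=\nu(1\vee u)$ with $u(0)=x\ge0$. Then $U_t(0)$ equals $\nu t$ for $\nu t\le1$, and equals $e^{\nu t-1}$ afterwards. Hence
$$U_t(x)\ge\max\left\{x+\nu t,\ xe^{\nu t},\ (e^{\nu t}-1)/e\right\}.\tag{3.1}$$

We will run this curve backward in time from iteration $k$ and bound the probability that $|X_j|$ ever crosses it. The following lemma handles one step.

**Lemma 3.1.** Let $N\ge2$ and $F(w)=1\wedge|w|^N$. There is a constant $C_1$ such that, for all vectors $w$ and $y$,
$$S(w,y):=|w|^N+N|w|^{N-2}\langle w,y\rangle+C_1|w|^{N-2}|y|^2\ge0$$
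and
$$F(w+y)\le S(w,y)+C_1F(y).\tag{3.2}$$

*Proof.* We have $S\ge0$ once $C_1\ge N^2/4$, and then (3.2) is clear for $|y|\ge1$. For $|y|<1$, apply Taylor's formula to $|w+y|^N$. The remainder is at most $N^2(|w|+|y|)^{N-2}|y|^2\le C(|w|^{N-2}|y|^2+|y|^N)$. Q.E.D.

**Theorem 3.1.** Assume (i)–(v), and fix $N\ge2$. There is a constant $C$ such that, for all $k\ge1$, all $x>0$, and all numbers $b_0,\dots,b_{k-1}\in[1,\infty]$,
$$P\big(|X_k|>x,\ Y_j\le b_j\text{ for all }j<k\big)\le C\sum_jE\left[\left(1\wedge\frac{a_j(Y\wedge b_j)}{U_{\tau_j}(x)}\right)^{N}\right].\tag{3.3}$$

*Remarks:*

1. The exponent $N$ is arbitrary, although only two moments of the noise are assumed.
2. Taking all $b_j=\infty$ gives an ordinary tail bound. Finite $b_j$ are needed only in Section 4.2.
3. The proof uses the structure of DSPSA only through (2.2) and (2.3).

*Proof.* Put $u_j=U_{\tau_{j-1}}(x)$ for $0\le j\le k$, so that $u_k=x$. Let $e_j$ be the $j$th expectation in (3.3), whose denominator is $u_{j+1}$.

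If $a_j>u_{j+1}$ for some $j<k$, then $e_j=1$ and there is nothing to prove. We may therefore assume that $a_j\le u_{j+1}$ for all $j<k$. Then $e_j\ge(a_j/u_{j+1})^N$. The differential equation gives
$$u_j-u_{j+1}\le\nu a_j(1\vee u_j),\qquad 1+u_j\le e^{\nu a_j}(1+u_{j+1}).$$
The second inequality and $a_j\le u_{j+1}$ imply $u_j\le(1+\nu)e^{\nu a_0}u_{j+1}$.

*One step.* Suppose that $a_j\le1$ and $r:=|X_j|\le u_j$. Write $u=u_{j+1}$ and $\bar r=1\vee r$. Apply Lemma 3.1 with $w=X_j/u$ and $y=-a_jG_j/u$. On $\{Y_j\le b_j\}$, (2.3) gives
$$F(y)\le C(a_jr/u)^N+C\big(1\wedge(a_j(Y_j\wedge b_j)/u)\big)^N.$$
Also $(a_jr)^N\le a_j^2r^{N-2}\bar r^2$. Since $S\ge0$, the indicator of $\{Y_j\le b_j\}$ can be dropped from the term $S$. Using (2.2), (2.3) and (iii), we obtain
$$E\big[F(X_{j+1}/u)\mathbf 1\{Y_j\le b_j\}\mid\mathcal F_j\big]\le u^{-N}\big(r^N-N\mu a_jr^{N-1}\bar r+C_2a_j^2r^{N-2}\bar r^2\big)+Ce_j.$$

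Since $r\le u_j$, we have $r(1\vee u_j)/u_j\le\bar r$. Therefore
$$\frac{r^N}{u^N}-F(X_j/u_j)\le\frac{r^N}{u^N}\,N\,\frac{u_j-u}{u_j}\le\frac{N\nu a_jr^{N-1}\bar r}{u^N}.$$
The conditional expectation is thus at most
$$F(X_j/u_j)+u^{-N}a_jr^{N-2}\bar r\,\big(C_2a_j\bar r-N(\mu-\nu)r\big)+Ce_j.$$

Choose $j_*\ge1$ with $a_{j_*}\le1$ and $C_2a_{j_*}\le N(\mu-\nu)$, and let $j\ge j_*$. The middle term can be positive only if $r<1$ and $r\le Ca_j$. In that case it is at most $C(a_j/u)^N\le Ce_j$. Hence, on $\{|X_j|\le u_j\}$,
$$E\big[F(X_{j+1}/u_{j+1})\mathbf 1\{Y_j\le b_j\}\mid\mathcal F_j\big]\le F(X_j/u_j)+Ce_j.\tag{3.4}$$

*Summation.* Let $j_1=j_*\wedge k$. For $j_1\le j\le k$, define
$$\Omega_j=\{Y_i\le b_i\text{ for }i<j,\ \ |X_i|\le u_i\text{ for }j_1\le i<j\},\qquad W_j=F(X_j/u_j)\mathbf 1_{\Omega_j}.$$
By (3.4),
$$EW_{j+1}\le EW_j-P(\Omega_j,\ |X_j|>u_j)+Ce_j.$$
Also $P(\Omega_k,\ |X_k|>u_k)\le EW_k$. Splitting according to the first crossing, the left side of (3.3) is at most
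$$\sum_{j=j_1}^kP(\Omega_j,\ |X_j|>u_j)\le EW_{j_1}+C\sum_{j\ge j_1}e_j.$$

Finally, $j_1\le j_*$ and $X_0$ is bounded. So (2.3) gives $|X_{j_1}|\le C\sum_{j<j_1}a_j(Y_j\wedge b_j)$ on $\Omega_{j_1}$. Since $u_{j+1}\le Cu_{j_1}$ for $j<j_1$, it follows that $EW_{j_1}\le C\sum_{j<j_1}e_j$. Q.E.D.

In what follows, $1\wedge(y/0)$ means $1$.

**Corollary 3.1.** Assume (i)–(v), and fix $s\ge1$ and $M\ge1$. Then
$$E\big[|X_k|^s;\ Y_j\le b_j\text{ for all }j<k\big]\le C\sum_j\omega_j,\tag{3.5}$$
where
$$\omega_j=E\left[\big(\lambda_ja_j(Y\wedge b_j)\big)^s\left(1\wedge\frac{a_j(Y\wedge b_j)}{e^{\nu\tau_j}-1}\right)^{M}\right].$$

*Remark:* If $s=2$ and the last factor is replaced by $1$, the bound becomes $C\sum_j\lambda_j^2a_j^2$, which has the form of Wang's bound. The last factor is the source of the improvement.

*Proof.* Put $N=s+M$. Splitting the integral at $y\vee v$ shows that, for $y>0$ and $v\ge0$,
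$$\int_0^\infty sx^{s-1}\left(1\wedge\frac y{x\vee v}\right)^Ndx\le Cy^s\left(1\wedge\frac yv\right)^M.\tag{3.6}$$
Integrate (3.3) against $sx^{s-1}dx$. By (3.1), $U_{\tau_j}(x)\ge(x/\lambda_j)\vee v$ with $v=(e^{\nu\tau_j}-1)/e$. After the substitution $x=\lambda_jx'$, (3.6) bounds the integral of the $j$th term by $C\omega_j$. Q.E.D.

## 3.2 Asymptotic Performance

For $s\ge1$ with $EY^s<\infty$, define
$$\rho_k=a_k^s\,E\left[Y^s(Y\wedge a_k^{-1})\right].$$
We use the following condition on the gains.

$(G_s)$ Either $(s+1)\mu>s\gamma$, or there is $q>s+1$ with $EY^q<\infty$ and $q\mu>s\gamma$.

**Theorem 3.2.** Let $s\ge1$ and $EY^s<\infty$. Assume (i)–(v) and $(G_s)$. Then
$$E\|\hat\theta_k-\theta^*\|^s\le C\rho_k\qquad\text{for all }k\ge1.$$
If (iii′) also holds, then
$$E\|\hat\theta_k-\theta^*\|^s\asymp\rho_k\asymp a_k^s\,E\left[|\xi|^s(|\xi|\wedge a_k^{-1})\right].$$

*Remarks:*

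1. Condition $(G_s)$ is automatic if $\alpha<1$, or if $Y$ has all moments. For $\alpha=1$ and $s=2$, it holds whenever $\mu a>2/3$.
2. For $s=2$, dominated convergence gives $\rho_k/a_k=E[Y^2(1\wedge a_kY)]\to0$. So the order $k^{-\alpha}$ is never attained under these conditions.
3. Under (iii′), the $s$th moment has order $a_k^s$ if and only if $E|\xi|^{s+1}<\infty$. In particular, finite variance gives $E\|\hat\theta_k-\theta^*\|\asymp a_k$.

*Proof.* In the first case of $(G_s)$, put $q=s+1$. In either case, choose $\nu<\mu$ and $\gamma'>\gamma$ with $q\nu>s\gamma'$, and put $M=3\vee(q-s)$. We estimate the terms in (3.5), splitting them at a horizon $T\ge1$. Note that $a_k^s\le C\rho_k$.

*Terms with $\tau_j>T$.* Here $e^{\nu\tau_j}-1\ge c/\lambda_j$, so
$$\omega_j\le CE\big[(\lambda_ja_jY)^s(1\wedge\lambda_ja_jY)^M\big].$$
Suppose first that $q=s+1$, and put $v=\lambda_ja_j/a_k$. Then $\omega_j\le C(v^s\vee v^{s+1})a_k\rho_k$. By (2.4),
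$$a_k(v^s\vee v^{s+1})=a_j\max\big\{\lambda_j^s(a_j/a_k)^{s-1},\ \lambda_j^{s+1}(a_j/a_k)^s\big\}\le Ca_je^{-\eta\tau_j},$$
where $\eta=\min\{s\nu-(s-1)\gamma',\ (s+1)\nu-s\gamma'\}>0$.

If $q>s+1$, then $EY^q<\infty$ and $M\ge q-s$. With $\eta=q\nu-s\gamma'$, we get
$$\omega_j\le C(\lambda_ja_j)^q\le C\lambda_j^qa_j^{s+1}\le Ca_k^s\,a_je^{-\eta\tau_j}.$$
In both cases, (2.4) yields
$$\sum_{j:\,\tau_j>T}\omega_j\le Ce^{-\eta T}\rho_k.\tag{3.7}$$

*Terms with $\tau_j\le T$.* Here and below, write $n=k-1-j$. We have $na_k\le\tau_j\le T$ and $a_j\le C_Ta_k$. Hence
$$\omega_j\le C_Ta_k^s\,E\left[(Y\wedge b_j)^s\left(1\wedge\frac{Y\wedge b_j}{n}\right)^3\right].\tag{3.8}$$
Since $Y\ge1$,
$$\sum_{0\le n\le T/a_k}\left(1\wedge\frac Yn\right)^2\le C_T(Y\wedge a_k^{-1}).\tag{3.9}$$
Taking $T=1$ and $b_j=\infty$ in (3.5) and (3.7)–(3.9) proves the upper bound.

*Lower bound.* Assume (iii′), and let $c_1>0$ be the smallest value of $|\Delta^{-1}|$. Replacing $\Delta_j$ by $-\Delta_j$ leaves $D\Delta_j^{-1}$ unchanged and reverses the sign of $\xi_j\Delta_j^{-1}$. By the triangle inequality,
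$$P\big(|X_{j+1}|\ge c_1a_j|\xi_j|\ \big|\ \mathcal F_j,\xi_j\big)\ge\tfrac12.\tag{3.10}$$

By Lemma 2.2, there is $\epsilon>0$ such that, for large $k$, every $n\le\epsilon/a_k$ corresponds to an index $j\ge0$ with $C_0\tau_j\le1/2$. For such $j$, iterating $|X_{i+1}|\ge(1-C_0a_i)|X_i|-C_0a_iY_i$ gives
$$|X_k|\ge\tfrac12|X_{j+1}|-C_0a_j\sum_{j<i<k}Y_i.$$

Let $K=\max\{4E|\xi|,\ 16C_0EY/c_1\}$. For $1\le n\le\epsilon/a_k$, define
$$\Gamma_n=\Big\{\sum_{j<i<k}Y_i\le4nEY,\ \ |\xi_{k-1-l}|\le Kl\text{ for }1\le l<n\Big\},$$
$$\mathcal E_n=\{|\xi_j|>Kn,\ \ |X_{j+1}|\ge c_1a_j|\xi_j|\}\cap\Gamma_n.$$
The event $\Gamma_n$ is independent of $\mathcal F_{j+1}$, and $P(\Gamma_n)\ge3/4-E|\xi|/K\ge1/2$. The events $\mathcal E_n$ are disjoint, and $|X_k|\ge c_1a_k|\xi_j|/4$ on $\mathcal E_n$.

Let $f\ge0$ be nondecreasing. The events $\mathcal E_n$ give one lower bound for $Ef(|X_k|)$, and (3.10) with $j=k-1$ gives another. Averaging the two,
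$$\begin{aligned}Ef(|X_k|)&\ge\frac18\sum_{0\le n\le\epsilon/a_k}E\big[f(c_1a_k|\xi|/4);\ |\xi|>Kn\big]\\&\ge c\,E\big[f(c_1a_k|\xi|/4)\,(|\xi|\wedge a_k^{-1})\big].\end{aligned}\tag{3.11}$$

Now take $f(r)=r^s$. The quantity $m_k=E[|\xi|^s(|\xi|\wedge a_k^{-1})]$ is positive and nondecreasing in $k$. Therefore $\rho_k\le Ca_k^s(1+m_k)\le Ca_k^sm_k\le CE|X_k|^s$. Q.E.D.

**Corollary 3.2.** Assume (i)–(v), and let $q\ge2$ satisfy $q\mu>(q-1)\gamma$. If $P(Y>y)=O(y^{-q})$, then
$$P([\hat\theta_k]\ne\theta^*)=O(a_k^{q-1}).$$
If (iii′) holds and $P(|\xi|>y)\asymp y^{-q}$, this order is exact.

*Proof.* There are constants $0<x_0<x_1$ with
$$\{|X_k|>x_1\}\subset\{[\hat\theta_k]\ne\theta^*\}\subset\{|X_k|>x_0\}.$$
Choose $\nu<\mu$ and $\gamma'>\gamma$ with $q\nu>(q-1)\gamma'$. The tail assumption gives $E(1\wedge vY)^{q+1}\le Cv^q$ for all $v>0$. By (3.1), (3.3) with $N=q+1$, and (2.4),
$$P(|X_k|>x_0)\le C\sum_j(\lambda_ja_j)^q\le Ca_k^{q-1}.$$
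For the lower bound, take $f(r)=\mathbf 1\{r>x_1\}$ in (3.11). This gives $P(|X_k|>x_1)\ge ca_k^{-1}P(|\xi|>C/a_k)$. Q.E.D.

## 3.3 Need for a Pointwise Condition

In place of (v), Wang (2013, Theorem 3.1) assumes that $E[X_k^Tg(X_k)]\ge\mu E\|X_k\|^2$ for all $k$. The following example shows that this averaged condition cannot give a better rate, even with a finite third moment.

Let $p=1$, $L(\theta)=|\theta|$, $\hat\theta_0=0$ and $1/2<\alpha<1$, with Bernoulli perturbations. Let the $\xi_k$ be symmetric, and independent of each other and of the perturbations. Suppose that $|\xi_k|=1/2$ for $k\ge1$, and that
$$P(|\xi_0|>y)=y^{-q}\quad(y\ge1),\qquad q=2+\frac\alpha{1-\alpha}>3.$$
Then (i)–(iv) hold with $EY^3<\infty$ and $|D|=1$.

For $k\ge1$,
$$|X_k|-\tfrac32a_k\le|X_{k+1}|\le\max\{|X_k|-\tfrac12a_k,\ \tfrac32a_k\}.$$
Iterating and using (2.4),
$$(|X_1|-\tfrac32\tau_0)_+\le|X_k|\le(|X_1|-\tfrac12\tau_0)_++Ca_k.$$
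Since $\tau_0\asymp k^{1-\alpha}$, we get $EX_k^2\asymp\tau_0^{2-q}\asymp k^{-\alpha}$.

By symmetry of the noise, $E[X_kg(X_k)]=E|X_k|\ge a_{k-1}/2$ for $k\ge1$. So the averaged condition holds for some $\mu>0$, and Wang's bound is attained.

# Chapter 4. Leading Term of the Mean Squared Error

When the noise has a finite third moment, the mean squared error comes from ordinary fluctuations of size $a_k$. Otherwise it comes from the recovery after one large measurement error. We treat the two cases in turn and then give an example.

## 4.1 Case of Finite Third Moment

Let $\operatorname{sgn}$ act componentwise, with $\operatorname{sgn}(0)=1$. For $x$ in the box $\mathcal B=[-1,1)^p$, we have $\pi(\theta^*+x)=\theta^*+\operatorname{sgn}(x)/2$. This suggests the Markov chain
$$Z_{n+1}=Z_n-\Big(D\big(\theta^*+\tfrac12\operatorname{sgn}Z_n,\ \Delta_n\big)+\xi_n\Big)\Delta_n^{-1},\tag{4.1}$$
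whose transition kernel we denote by $\mathsf P$.

We use the following form of Theorem 14.0.1 of Meyn and Tweedie (1993). Suppose that an irreducible aperiodic kernel satisfies $\mathsf PV\le V-f+b\mathbf 1_{\mathcal C}$, where $V\ge0$ is finite, $f\ge1$, $b<\infty$, and $\mathcal C$ is a small set. Then it has a unique stationary law $\Pi$, and $\int f\,d\Pi<\infty$. If also $\int V\,d\Pi<\infty$, then $\sum_n\|\mathsf P^n(z,\cdot)-\Pi\|_{TV}\le C(1+V(z))$ for all $z$.

**Theorem 4.1.** Assume (i), (ii), (iii′), (iv) and (v). Suppose that $\xi$ has a density that is bounded away from zero on bounded intervals.

(a) The chain (4.1) has a unique stationary law $\Pi$, and the law of $(\hat\theta_k-\theta^*)/a_k$ converges to $\Pi$ in total variation.

(b) If $s\ge1$, $E|\xi|^{s+1}<\infty$ and $(G_s)$ holds, then
$$\lim_{k\to\infty}a_k^{-s}\,E\|\hat\theta_k-\theta^*\|^s=\int\|z\|^s\,\Pi(dz)\in(0,\infty).$$

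(c) Part (a) remains true if (iv) and (v) are replaced by two assumptions: $\hat\theta_k\to\theta^*$ almost surely, and the inequality in (v) holds for $m\in\mathcal M_{\theta^*}$.

*Remarks:*

1. The law $\Pi$ does not depend on $a$, $A$ or $\alpha$.
2. Wang's almost sure convergence theorem (2013, Theorem 2.1) assumes $\bar g(m)^T(\theta-\theta^*)>0$ for $\theta\ne\theta^*$ and $m\in\mathcal M_\theta$. This implies the local inequality in (c), which involves only finitely many pairs $(m,z)$. For the noise and perturbations considered here, (c) therefore adds a rate and a limit law to that theorem.

*Proof. Ergodicity.* By (ii), the support of $\Delta^{-1}$ contains a basis of $\mathbb R^p$. Condition on the first $p$ directions in (4.1) being this basis. Since $D$ takes finitely many values in (4.1), the $p$ coefficients $D+\xi_n$ have a joint density that is bounded below on bounded sets, uniformly in $Z_0$.

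Hence, for every ball, $\mathsf P^p(z,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on that ball, for all $z$ in the ball. In particular, each set of positive Lebesgue measure can be reached from each point in exactly $n$ steps, for every $n\ge p$. So the chain is irreducible and aperiodic, and balls are small sets.

Apply (2.2) to a small positive multiple of $z$. This gives $\langle\bar g(\theta^*+\frac12\operatorname{sgn}z),z\rangle\ge\mu|z|$, and therefore
$$E(|Z_1|^2\mid Z_0=z)\le|z|^2-2\mu|z|+C.$$
The cited theorem, with $V=|z|^2/\mu$ and $f=1+|z|$, shows that $\Pi$ exists and has a finite first moment.

Jensen's inequality gives $E(|Z_1|\mid Z_0=z)\le|z|-\mu/2$ for large $|z|$. So the cited theorem also applies with $V=2|z|/\mu$ and $f=1$. The total variation distance to $\Pi$ is nonincreasing in $n$, and we conclude that
$$\|\mathsf P^n(z,\cdot)-\Pi\|_{TV}\le C(1+|z|)/n.\tag{4.2}$$

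*Tightness.* Take $x=ra_k$ and $b_j=\infty$ in (3.3). By (3.1), $U_{\tau_j}(x)\ge a_k(r+\nu n)$. Hence the terms with $\tau_j\le T$ sum to at most $C_Th_N(r)$, where
$$h_N(r)=\sum_{n\ge0}E\left[\left(1\wedge\frac Y{r\vee n}\right)^N\right].\tag{4.3}$$

Take $N=2$ and $T=1$. Then $h_2(r)\le C/r$ for $r\ge1$. The remaining terms sum to at most $C\sum_j(\lambda_ja_j)^2$. This tends to zero, because $\sum_j\lambda_ja_j\le C$ and $\max_j\lambda_ja_j\to0$. Thus $X_k/a_k$ is tight.

*Convergence.* Fix $l\ge1$. For $k-l\le j\le k$, let $\Lambda_j$ be the law of $X_j/a_k$. When $X_j\in\mathcal B$, the step from $X_j/a_k$ is that of (4.1), with $D+\xi$ multiplied by $a_j/a_k$.

This factor tends to $1$. Dilation is continuous in $L^1$ and $D$ takes finitely many values, so the factor changes the one-step law by $o(1)$ in total variation, uniformly over these states. Tightness gives $P(X_j\notin\mathcal B)\to0$. Therefore $\|\Lambda_{j+1}-\Lambda_j\mathsf P\|_{TV}\to0$, and so $\|\Lambda_k-\Lambda_{k-l}\mathsf P^l\|_{TV}\to0$.

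By (4.2), for every $r>0$,
$$\limsup_k\|\Lambda_k-\Pi\|_{TV}\le2\limsup_kP(|X_k|>ra_k/2)+C(1+r)/l.$$
Letting $l\to\infty$ and then $r\to\infty$ proves (a).

*Moments.* Take $\nu$, $M$ and $\eta$ from the proof of Theorem 3.2, and put $N=s+M$. We have $\rho_k\le Ca_k^s$. Integrate (3.3), using (4.3) for the terms with $\tau_j\le T$. The integral of each other term is at most $C\omega_j$, so (3.7) gives
$$E\big(|X_k/a_k|^s-R^s\big)_+\le Ce^{-\eta T}+C_T\int_R^\infty r^{s-1}h_N(r)\,dr.$$
By (3.6),
$$\int_0^\infty r^{s-1}h_N(r)\,dr\le C\sum_{n\ge0}E\big[Y^s(1\wedge(Y/n))^M\big]\le CEY^{s+1}<\infty.$$
Letting $R\to\infty$ and then $T\to\infty$ shows that $|X_k/a_k|^s$ is uniformly integrable. This proves (b). The limit is positive by Theorem 3.2.

*Localization.* In the proof of (a), the global conditions were used only for tightness. Fix $l$, and start an auxiliary process at time $l$, from $X_l$ if $X_l\in\mathcal B$ and from $0$ otherwise. Inside $\mathcal B$ it follows (2.1) with the same random inputs. At a point $x\notin\mathcal B$ it uses $G=\mu(1\vee|x|)x/|x|$.

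This process satisfies the drift and growth bounds of Lemma 2.1. So Theorem 3.1, with $A+l$ in place of $A$, shows that it is tight after division by $a_k$. It equals $X$ on the event that $X_j\in\mathcal B$ for all $j\ge l$. The probability of this event tends to $1$ as $l\to\infty$. Hence $X_k/a_k$ is tight, which proves (c). Q.E.D.

## 4.2 Case of Infinite Third Moment

Let $\mathcal G(x)$ be the convex hull of $\{\bar g(m):m\in\mathcal M_{\theta^*+x}\}$. This map is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. For such a map, the inclusion $\dot x\in-\mathcal G(x)$ has an absolutely continuous solution on $[0,\infty)$ from every initial point (Filippov, 1988, §7).

Under (vi), the distance between two solutions is nonincreasing. The solution from $x$ is therefore unique, and we denote it by $\phi_t(x)$.

**Lemma 4.1.** Assume (i)–(vi).

(a) $|\phi_t(x)|\le e^{-\mu t}|x|$, and $\phi_t(x)=0$ whenever $|x|\le(e^{\mu t}-1)/e$.

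(b) $|\phi_t(x)-\phi_{t'}(x')|\le|x-x'|+C(1+|x|)|t-t'|$.

(c) If $\tau_j\le T$, $n=k-1-j$, and $x$ is $\mathcal F_{j+1}$-measurable, then
$$E\big(|X_k-\phi_{\tau_j}(x)|^2\mid\mathcal F_{j+1}\big)\le C_T\big(|X_{j+1}-x|^2+na_k^2(1+|x|^2)\big).$$

*Proof.* By (2.2), $\frac d{dt}|\phi_t|\le-\mu(1\vee|\phi_t|)$ almost everywhere on $\{\phi_t\ne0\}$. Integrating as in (3.1) gives (a). Consequently $v(t)=-\dot\phi_t(x)$ satisfies $|v(t)|\le C(1+|x|)$. Together with the nonexpansiveness of the flow, this gives (b).

For (c), put $t_i=\sum_{j<l<i}a_l$ and $d_i=X_i-\phi_{t_i}(x)$ for $j<i\le k$. Then
$$d_{i+1}=d_i-\int_{t_i}^{t_{i+1}}(G_i-v(t))\,dt.$$
By (vi), $\langle X_i-\phi_t(x),\,g(X_i)-v(t)\rangle\ge0$. So for almost every $t\in[t_i,t_{i+1}]$,
$$\langle d_i,\,g(X_i)-v(t)\rangle\ge-Ca_i(1+|x|)(1+|x|+|d_i|).$$
Expanding the square and using (2.3),
$$E(|d_{i+1}|^2\mid\mathcal F_i)\le(1+Ca_i^2)|d_i|^2+Ca_i^2(1+|x|^2).$$
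The sum of $a_i^2$ over $j<i<k$ is at most $\min\{a_0T,\ C_Tna_k^2\}$. Iterating proves (c). Q.E.D.

**Theorem 4.2.** Assume (i), (ii), (iii′) and (iv)–(vi). Suppose that $3\mu>2\gamma$ and $E|\xi|^3=\infty$. Then
$$E\|\hat\theta_k-\theta^*\|^2\sim I_k:=\frac1{a_k}\int_0^\infty e^{-\gamma t}\,E\big\|\phi_t\big(-e^{\gamma t}a_k\xi\Delta^{-1}\big)\big\|^2\,dt,$$
where $\sim$ means that the ratio tends to $1$.

*Remark:* The noise need not have a density, and its tail need not be regularly varying.

*Proof.* Take $s=2$, with $\nu$, $M$ and $\eta$ as in the proof of Theorem 3.2. Then $E\|X_k\|^2\asymp\rho_k$. Monotone convergence gives $a_k^2=o(\rho_k)$.

Fix $T\ge1$ and let $J=\{j:\tau_j\le T\}$. For $j\in J$, put
$$n=k-1-j,\qquad \zeta_j=-a_j\xi_j\Delta_j^{-1},\qquad V_j=\phi_{\tau_j}(\zeta_j).$$
We have $|\zeta_j|\le C_Ta_kY_j$ and $\tau_j\ge na_k$. By Lemma 4.1(a), there is $\delta_T>0$ such that
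$$|V_j|\le C_Ta_kY_j\,\mathbf 1\{Y_j>2\delta_Tn\}.\tag{4.4}$$

Fix $\delta\in(0,\delta_T)$ and $K\ge1$. Set $b_j=K+\delta n$ for $j\in J$, and $b_j=\infty$ otherwise. Let $\kappa$ be the first $j<k$ with $Y_j>b_j$, with $\kappa=\infty$ if there is none. Define $V=V_\kappa$ if $\kappa<\infty$, and $V=0$ otherwise. Put
$$\beta=\sum_{n\ge0}P(Y>K+\delta n),$$
which tends to zero as $K\to\infty$.

Below, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ with $T,\delta,K$ fixed. The constants $C_T$ do not depend on $\delta$ or $K$.

*No large measurement error.* Apply (3.5) with these $b_j$. The terms outside $J$ are covered by (3.7). By (3.8), the terms with $n\le K/\delta$ contribute $O(a_k^2)$, since there $b_j\le2K$. For $n>K/\delta$ we have $b_j/n\le2\delta$, so (3.8) and (3.9) bound the contribution by $C_T\delta\rho_k$. Thus
$$E\big[|X_k|^2;\ \kappa=\infty\big]\le\big(Ce^{-\eta T}+C_T\delta+o(1)\big)\rho_k.\tag{4.5}$$

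*After the first large error.* By (iv), $|X_{j+1}-\zeta_j|\le C(|X_j|+a_j)$, and this bound is independent of $\xi_j$. For $j\in J$, Theorem 3.2 gives
$$E|X_j|^2+a_j^2\le C\rho_j\le C(a_j/a_k)^2\rho_k\le C_T\rho_k.$$
Apply Lemma 4.1(c) with $x=\zeta_j$, and use $\{\kappa=j\}\subset\{Y_j>b_j\}$. We obtain
$$\sum_{j\in J}E\big[|X_k-V_j|^2;\ \kappa=j\big]\le C_T\beta\rho_k+C_Ta_k^2\sum_{n\le T/a_k}n\big(P(Y>\delta n)+a_k^2\sigma^2\big).$$
The last sum is bounded in $k$, because $EY^2<\infty$. With (4.5), this gives
$$E|X_k-V|^2\le\big(Ce^{-\eta T}+C_T(\delta+\beta)+o(1)\big)\rho_k.\tag{4.6}$$

*Second moment of $V$.* Let $S_k=\sum_{j\in J}E\|V_j\|^2$. By (4.4), $S_k\le C_T\rho_k$. If $Y_j\le b_j$ and $V_j\ne0$, then (4.4) forces $n<K/\delta$ and $Y_j\le2K$. These outcomes contribute $O(a_k^2)$ to $S_k$.

The event $\{\kappa\ge j\}$ is independent of $(\xi_j,\Delta_j)$ and has probability at least $1-\beta$. Hence
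$$0\le S_k-E\|V\|^2\le C_T\beta\rho_k+o(\rho_k).\tag{4.7}$$

*Passage to the integral.* For large $k$, the intervals $[\tau_j,\tau_j+a_j)$ with $j\in J$ partition an interval $[0,T')$ with $T'>T$. For $t$ in the $j$th interval, (2.5) gives $a_j=(1+o(1))a_ke^{\gamma t}$ uniformly.

Put $y=-\xi\Delta^{-1}$. By Lemma 4.1, the vectors $\phi_{\tau_j}(a_jy)$ and $\phi_t(a_ke^{\gamma t}y)$ differ by at most $a_k(o(1)Y+C_T)$. Both have norm at most $C_Ta_kY$, and both vanish unless $n\le C_TY$. Therefore
$$\left|\frac{\|\phi_{\tau_j}(a_jy)\|^2}{a_j}-\frac{\|\phi_t(a_ke^{\gamma t}y)\|^2}{a_ke^{\gamma t}}\right|\le\frac{a_k^2}{a_j}\big(o(1)Y^2+C_TY\big)\mathbf 1\{n\le C_TY\},$$
where the $o(1)$ is deterministic.

Integrate over the interval, sum over $j\in J$, and take expectations. At most $C_T(Y\wedge a_k^{-1})$ indices contribute. So $S_k$ differs from the part of $I_k$ over $[0,T')$ by $o(\rho_k)+O(a_k^2)=o(\rho_k)$.

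For $t\ge1$, Lemma 4.1(a) gives
$$|\phi_t(x)|^2\le C(e^{-\mu t}|x|)^2(1\wedge e^{-\mu t}|x|).$$
The rest of $I_k$ is thus at most
$$C\rho_k\int_T^\infty\max\{e^{(\gamma-2\mu)t},\,e^{(2\gamma-3\mu)t}\}\,dt\le Ce^{-\eta T}\rho_k.$$
Consequently
$$|S_k-I_k|\le\big(Ce^{-\eta T}+o(1)\big)\rho_k.\tag{4.8}$$

*Conclusion.* By (4.6)–(4.8) and the triangle inequality in $L^2$,
$$\limsup_k\ \rho_k^{-1}\Big((E\|X_k\|^2)^{1/2}-I_k^{1/2}\Big)^2\le Ce^{-\eta T}+C_T(\delta+\beta).$$
Let $K\to\infty$, then $\delta\to0$, and then $T\to\infty$. The left side is therefore zero. Since $E\|X_k\|^2\asymp\rho_k$, the theorem follows. Q.E.D.

## 4.3 Performance on the Separable Loss Function

We now evaluate both leading terms for $L(\theta)=\theta^T\theta$, the first test function of Wang (2013, Section 4.1).

**Corollary 4.1.** Let $L(\theta)=\theta^T\theta$, with Bernoulli $\pm1$ perturbations. Assume (i), (ii) and (iii′).

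(a) If $\xi$ is Gaussian and $v=p+\sigma^2$, then
$$\lim_k\frac{E\|\hat\theta_k\|_1}{a_k}=\frac{pv}2,\qquad\left|\lim_k\frac{E\|\hat\theta_k\|^2}{a_k^2}-\frac{pv^2}2\right|\le pv^{3/2}.$$

(b) If $\alpha<1$ and $E|\xi|^3=\infty$, then
$$E\|\hat\theta_k\|^2\sim\frac p{a_k}\,E\int_0^{a_k|\xi|}\frac{x^2}{2\lfloor x\rfloor+1}\,dx.$$

*Proof.* Conditions (iv)–(vi) hold by Proposition 2.1.

For (a), Theorem 4.1 shows that all moments of $X_k/a_k$ converge to those of a vector $Z$ with law $\Pi$. In (4.1), $D=(\operatorname{sgn}Z)^T\Delta$. So one step replaces $|Z_i|$ by $\big||Z_i|+W\big|$, where $W$ is independent of $Z$ and distributed as
$$-1+\epsilon_1+\dots+\epsilon_{p-1}+\xi,$$
with independent random signs $\epsilon_l$. We have $EW=-1$, $EW^2=v$ and $EW^4\le3v^2$.

Stationarity of the second moment gives $E|Z_i|=v/2$. Stationarity of the third moment, with the identity $|y|^3=y^3+2y_-^3$, gives
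$$3EZ_i^2=\tfrac32v^2+EW^3+2E(|Z_i|+W)_-^3.$$
The sum of the last two terms lies between $EW^3$ and $E|W|^3$. Its absolute value is therefore at most $(3v^2)^{3/4}\le3v^{3/2}$. Summing over $i$ proves (a).

For (b), each coordinate of the flow starts at distance $a_k|\xi|$ from zero. At a noninteger distance $x$, it moves toward zero with speed $2\lfloor x\rfloor+1$. Changing variables from $t$ to $x$ in Theorem 4.2 gives the formula. Q.E.D.

# Chapter 5. Conclusions

This chapter reviews the results and their limitations.

## 5.1 Summary

Under pointwise conditions on the loss, the mean squared error of DSPSA has exact order $a_k^2E[\xi^2\min(|\xi|,1/a_k)]$. When the noise has a finite third moment, this doubles the exponent in Wang's bound with no change to the algorithm. With heavier tails, the doubling is impossible. The leading term is given by a stationary random walk in the first case and by the mean flow in the second.

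## 5.2 Future Work

The first open issue is the range of validity of the leading terms. Our lower bounds and limits assume i.i.d. noise. Theorem 4.1 also needs a density, and Theorem 4.2 needs monotonicity. When the density or the monotonicity is missing, we obtain only the order of the error.

The second issue is the size of the constants. We have not tracked how the constant in Theorem 3.1 depends on $p$ and $N$. In particular, for light-tailed noise and $\alpha<1$, Corollary 3.2 shows only that $P([\hat\theta_k]\ne\theta^*)$ decays faster than every power of $k$. In their bounded setting, the exponential tail bound of Law, Walton and Yang (2022) is stronger for that criterion.

# References

Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16, 643–660.

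Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 502–525.

Kersting, G. D. (1978). A weak convergence theorem with application to the Robbins–Monro process. *Annals of Probability*, 6, 1015–1025.

Kiefer, J. and Wolfowitz, J. (1956). On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics*, 27, 147–161.

Law, K. J. H., Walton, N. and Yang, S. (2022). Exponential concentration in stochastic approximation. arXiv:2208.07243.

Li, X., Lei, Q., Wei, Z. and Wu, W. B. (2026). Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750.

Lim, E. (2011). On the convergence rate for stochastic approximation in the nonsmooth setting. *Mathematics of Operations Research*, 36, 527–537.

Lim, E. (2012). Stochastic approximation over multidimensional discrete sets with applications to inventory systems and admission control of queueing networks. *ACM Transactions on Modeling and Computer Simulation*, 22(4).

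Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

Pemantle, R. and Rosenthal, J. S. (1999). Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Processes and Their Applications*, 82, 143–155.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37, 332–341.

Wang, L., Wang, Q., Spall, J. C. and Zhu, J. (2025). Simultaneous perturbation stochastic approximation for mixed variables. *IEEE Transactions on Automatic Control*.

Wang, Q. (2013). *Optimization with Discrete Simultaneous Perturbation Stochastic Approximation Using Noisy Loss Function Measurements*. Ph.D. dissertation, Johns Hopkins University. arXiv:1311.0042.

Wang, Q. and Spall, J. C. (2011). Discrete simultaneous perturbation stochastic approximation on loss function with noisy measurements. *Proceedings of the American Control Conference*.
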